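# Higher-Order Robust Difference-in-Differences and Event Study Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A staggered Difference-in-Differences (DiD) model with parallel trends in all periods is overidentified. Chen, Sant'Anna and Xie (2025) use the surplus restrictions to minimize variance. We ask how much first-stage bias the same restrictions can remove. We derive the minimax rate for $ATT(g,t)$ when the nuisance functions are known only through black-box estimates with error $\varepsilon$. Without further structure, the rate is the doubly robust rate $n^{-1/2}+\varepsilon^2$ in every design. If adoption probabilities and untreated trends each depend on the covariates through an arbitrary scalar index and an unknown smooth, nondegenerate link, the rate is $n^{-1/2}+\varepsilon^{K+g-1}$. Here $K$ counts the cohorts still untreated at date $g$, and $g-1$ counts the pre-treatment periods. When a cohort adopts at every date after the first in a $T$-period panel, the exponent is $T$, so the usual $n^{-1/4}$ first-stage requirement becomes $n^{-1/(2T)}$. Our estimator attains this rate without knowing the links or $\varepsilon$. Estimators that discard the cohorts adopting between $g$ and $t$ cannot attain it.

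## 1 Introduction

DiD designs with covariates require two first-stage estimates: the probability of adopting at each date, and the trend in untreated outcomes. Doubly robust estimators have bias proportional to the product of the two errors (Chernozhukov et al., 2018; Sant'Anna and Zhao, 2020; Callaway and Sant'Anna, 2021). When the errors are of equal size, their confidence intervals require both to vanish faster than $n^{-1/4}$. With many covariates, this is a demanding condition.

Chen, Sant'Anna and Xie (2025), henceforth CSX, show that a staggered design offers many doubly robust estimators of each $ATT(g,t)$. Comparison cohorts and baseline periods can be mixed with covariate-specific weights of either sign. CSX find the weights that minimize variance, assuming that the product of the first-stage errors is $o(n^{-1/2})$ (their Assumption C.1(6)). If that assumption fails, can the freedom in the weights remove the bias, and to what order?

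The answer depends on the shape of the design. Let $K_s$ be the number of cohorts still untreated in period $s$, including the never-treated. Suppose that the adoption probabilities depend on the covariates through one index, as in proportional hazards and ordered choice models, and that the trends depend on them through another. The indices are unrestricted functions of the covariates, estimated with errors $\varepsilon_p$ and $\varepsilon_m$. The links are smooth and unknown. We show that the minimax rate for $ATT(g,t)$ is

$$
n^{-1/2}+\sum_{s=g}^{t}\varepsilon_p^{K_s}\,\varepsilon_m^{\,s-1}. \tag{1.1}
$$

The two sources of overidentification in CSX, comparison cohorts and baseline periods, become the two exponents. With two groups and two periods, (1.1) is the usual product rate.

Our contributions are (a) a lower bound of order (1.1) for all estimators, (b) an estimator that attains it and gives valid confidence intervals, and (c) a proof that cohorts already treated by date $t$ are needed to attain it. The index restrictions go beyond the assumptions of CSX, so we also (d) give the exact rate when they hold only approximately, for only one nuisance function, or not at all. In the last case, no design improves on the product rate.

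Section 2 sets out the model. Section 3 states the minimax rates, and Section 4 constructs the estimator. Section 5 works through a three-period example, and Section 6 concludes. Appendix A treats very unequal first-stage errors, Appendix B treats several indices, and Appendix C contains the proofs.

**Related Literature:** We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). Within it, Jin and Syrgkanis (2025) prove that the product rate is optimal for the ATT of a binary treatment. Jin, Mackey and Syrgkanis (2025) show that a partially linear outcome model does not help when treatment is binary.

Known routes to higher-order robustness use other information. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use non-Gaussian treatment noise that is independent of the covariates. Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024) use a known likelihood. With a known link, each of our cohort contrasts would be an orthogonal moment in their sense. Robins et al. (2008), Bonhomme et al. (2026), and Escanciano and Terschuur (2026) use corrections involving several observations. The last of these papers also shows that the efficient moment need not be the best one to correct.

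The closest result is that of Lipkovitz (2026). For a treatment defined by $C$ binary conditions, she obtains a bias that is a product of $C+1$ errors. She assumes factorized density ratios and rules out covariate-specific trends. Here trends vary with the covariates, the order comes from staggered timing, and we prove that it is optimal. Callaway and Tsyawo (2023) use surplus cohorts for a different purpose, identification under interactive fixed effects.

Several of our tools are borrowed. The score combines the sparse-grid formula of Smolyak (1963) with the chaining of one-period comparisons (Bellégo, Benatia and Dortet-Bernadet, 2025). Calibrating a first stage to reduce bias appears in van der Laan, Luedtke and Carone (2024). Our scale selection follows Lepski (1991) and Goldenshluger and Nemirovski (1997). Lower bounds from random perturbations on fine partitions are standard (Robins and Ritov, 1997; Robins et al., 2009).

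## 2 Framework, causal parameters, and first stages

### 2.1 The DiD model

There are $T$ periods, with $T$ fixed. A unit has outcomes $Y_1,\dots,Y_T$, covariates $X\in\mathcal X$, and an adoption date $G\in\mathcal G\subseteq\{2,\dots,T,\infty\}$, where $\infty\in\mathcal G$. Write

$$
G_h=1\{G=h\},\quad p_h(x)=\mathbb E[G_h\mid X=x],\quad \pi_h=\mathbb E[G_h],\quad K_s=\#\{h\in\mathcal G:h>s\}.
$$

Let $Z=(Z_1,\dots,Z_T)'$, where $Z_1=1$ and $Z_r=Y_r-Y_{r-1}$ for $r\ge2$. Throughout, $L$ is a fixed large constant, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm under the law of $X$.

**Assumption DiD.** The $n$ observations are i.i.d., $|Y_r|\le L$, and $p_h(X)\ge1/L$. There is a function $m=(m_1,\dots,m_T)'$, with $m_1=1$, such that

$$
\mathbb E[Z_r\mid G=h,X]=m_r(X)\qquad\text{whenever } r<h. \tag{2.1}
$$

By Lemma 3.2 of CSX, (2.1) is exactly the observable content of no anticipation and conditional parallel trends for all groups and periods. Under those assumptions, for a treated cohort $g$ and a period $t\ge g$,

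$$
\theta:=ATT(g,t)=\mathbb E\Big[\sum_{r=g}^t\big(Z_r-m_r(X)\big)\,\Big|\,G=g\Big]. \tag{2.2}
$$

The event study parameter $ES(e)$ averages $ATT(g,g+e)$ over the cohorts with $g+e\le T$, with weights proportional to $\pi_g$. We call the design *complete* if $\mathcal G=\{2,\dots,T,\infty\}$.

### 2.2 First stages and index restrictions

First-stage estimates come from an independent sample and are treated as fixed functions. Each nuisance function is either unrestricted (U) or close to an index model (I). The error bounds satisfy $0\le\rho_p\le\varepsilon_p\le1$ and $0\le\rho_m\le\varepsilon_m\le1$, and may depend on $n$.

A *link* is a $C^T$ vector-valued function on $[-1,2]$ whose derivatives of orders $0,\dots,T$ are bounded by $L$. An *estimated index* is a known map $\mathcal X\to[0,1]$ whose value at $X$ has a density between $1/L$ and $L$. The Wronskian of $k$ functions is $\mathrm{Wr}(f_1,\dots,f_k)=\det(f_i^{(j-1)})_{i,j\le k}$.

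**Assumption P (Adoption).** A specified one of the following holds.

- **(U)** A known vector of probabilities $\hat p$, with entries at least $1/L$, satisfies $\|p-\hat p\|_T\le\varepsilon_p$. In this case set $e_p(k)=\varepsilon_p$.
- **(I)** There are an estimated index $\hat u$, an unknown $u:\mathcal X\to[-1,2]$, and an unknown link $F$ with $\sum_hF_h=1$, such that
$$\|u-\hat u\|_T\le\varepsilon_p,\qquad \|p-F(u)\|_\infty\le\rho_p .$$
For $g\le s\le t$, $|\mathrm{Wr}((F_h)_{h>s})|\ge1/L$ on $[0,1]$. In this case set $e_p(k)=\varepsilon_p^k+\rho_p$.

**Assumption M (Trends).** A specified one of the following holds.

- **(U)** A known $\hat m$, with entries bounded by $2L$, satisfies $\|m-\hat m\|_T\le\varepsilon_m$. In this case set $e_m(k)=\varepsilon_m$.
- **(I)** There are an estimated index $\hat w$, an unknown $w:\mathcal X\to[-1,2]$, and an unknown link $M$ with $M_1=1$, such that
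$$\|w-\hat w\|_T\le\varepsilon_m,\qquad \|m-M(w)\|_\infty\le\rho_m .$$
For $g\le s\le t$, $|\mathrm{Wr}((M_r)_{r<s})|\ge1/L$ on $[0,1]$. In this case set $e_m(k)=\varepsilon_m^k+\rho_m$.

The indices $u$ and $w$ need not be linear, smooth or sparse. Treatment effects and serial dependence are unrestricted. The numbers $\rho_p$ and $\rho_m$ measure departures from the index models. For $T=2$, the errors are the usual root mean squared errors.

Let $\mathcal P_n$ be the set of laws satisfying Assumptions DiD, P and M. The minimax risk is

$$
\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P_n}\big(\mathbb E_P(\hat\theta-\theta)^2\big)^{1/2}.
$$

The next assumption is used only for lower bounds.

**Assumption ND (Nondegeneracy).** Some law $P_0$ satisfies Assumptions DiD, P and M with all four error bounds equal to zero. Under $P_0$, $X$ is nonatomic, $p_h(X)\ge2/L$, and $\mathrm{Cov}((Z_2,\dots,Z_T)'\mid G,X)\succeq I/L$. Where version (I) is used, the links of $P_0$ do not depend on $n$, and for $g\le s\le t$ the corresponding Wronskian,

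$$
\mathrm{Wr}\big(F_g,(F_h)_{h>s}\big)\quad\text{or}\quad \mathrm{Wr}\Big(\sum_{r=s}^tM_r,\ (M_r)_{r<s}\Big),
$$

is nonzero almost everywhere on $[0,1]$.

**Remark 2.1 (Examples).** For analytic links, the last condition only says that the listed functions are linearly independent.

Under proportional hazards, $\mathbb P(G\ge h\mid X)=\exp(-\lambda_he^{u(X)})$. Under ordered logit, this probability is $(1+\lambda_he^{u(X)})^{-1}$. In both models the $\lambda_h$ are unknown and strictly increasing. The Wronskian of any set of these survival functions is a nonzero multiple of a Vandermonde determinant. The $(F_h)_{h>s}$ are an invertible linear transformation of such a set, so all the Wronskian conditions on $F$ hold.

The conditions on $M$ hold if each $M_r$ is a polynomial of degree $r-1$. This is the case when untreated outcomes grow geometrically at the rate $w(X)$ around a unit effect.

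## 3 Minimax rates for DiD and ES

### 3.1 The general rate

Define

$$
r_n=n^{-1/2}+\sum_{s=g}^te_p(K_s)\,e_m(s-1).
$$

We call the errors *comparable* if $\varepsilon_p\le L\varepsilon_m^{2/3}$ and $\varepsilon_m\le L\varepsilon_p^{2/3}$.

**Theorem 3.1.** *There are constants $c,C>0$, not depending on $n$ or the error bounds, with the following properties.*

*(a) If Assumption ND holds and $\varepsilon_p,\varepsilon_m\le c$, then $\mathcal R_n\ge c\,r_n$. This remains true if the links and the law of $X$ are known and the first-stage errors are bounded in the supremum norm.*

*(b) If the errors are comparable, then $\mathcal R_n\le C\,r_n$. The estimator of Section 4 attains this bound without using the links or the error bounds.*

Theorem A.1 removes comparability when the errors have known bounds in the supremum norm. With $\rho_p=\rho_m=0$, the term added to $n^{-1/2}$ has the following order.

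| | Trends unrestricted | Trends indexed |
|---|---|---|
| **Adoption unrestricted** | $\varepsilon_p\varepsilon_m$ | $\varepsilon_p\varepsilon_m^{g-1}$ |
| **Adoption indexed** | $\varepsilon_p^{K_t}\varepsilon_m$ | $\sum_{s=g}^t\varepsilon_p^{K_s}\varepsilon_m^{s-1}$ |

As $\rho_p$ and $\rho_m$ rise to $\varepsilon_p$ and $\varepsilon_m$, the rate moves continuously back to the product rate.

To see where the exponents come from, note that the untreated cells $\{(h,r):r<h\}$ form a staircase. For each $s$, the $K_s$ rows $h>s$ and the $s-1$ columns $r<s$ cover it. Rapid fluctuations in $u$ can be arranged to cancel in those rows while leaving a trace of order $\varepsilon_p^{K_s}$ in row $g$. Fluctuations in $w$ can likewise cancel in those columns. Correlating the two then changes $\theta$ without visibly changing any untreated cell.

**Corollary 3.1.** *Let Assumption ND hold, with both nuisance functions indexed, $\rho_p=\rho_m=0$, and $\varepsilon_p=\varepsilon_m=\varepsilon\to0$.*

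*(a) For every $t\ge g$, $\mathcal R_n\asymp n^{-1/2}+\varepsilon^{K_g+g-1}$.*

*(b) If the assumptions hold for each $ATT(g,g+e)$ entering $ES(e)$, then the minimax rate for $ES(e)$ is the rate in (a) for the earliest cohort.*

*(c) Suppose the design is complete and the index errors are measured in $L^q$ instead of $L^T$, where $1\le q\le\infty$. Then*
$$\mathcal R_n\asymp n^{-1/2}+\varepsilon^{\min(q,T)}.$$

In a complete design, root-$n$ estimation is therefore possible if and only if $\varepsilon=O(n^{-1/(2T)})$. Part (c) shows that $L^T$ is the weakest $L^q$ norm for which this holds. The adoption pattern in the application of CSX is complete with $T=4$, giving a threshold of $n^{-1/8}$. The pattern $\{5,8,\infty\}$ in their staggered simulation gives exponents 6 and 8.

### 3.2 The role of intermediate cohorts

A common rule is to compare cohort $g$ only with cohorts that are untreated at date $t$. CSX show that the other cohorts can reduce variance. The next result shows that they can change the rate.

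**Theorem 3.2.** *Restrict the infimum in $\mathcal R_n$ to estimators that use outcomes only from units with $G=g$ or $G>t$. They may use $(G,X)$ for all units. Then Theorem 3.1 holds with $r_n$ replaced by*

$$n^{-1/2}+e_p(K_t)\,e_m(g-1),$$

*and with the score (4.1) replaced by $c^t_G(X)\,d^g(X)'Z$.*

In the setting of Corollary 3.1, the restriction costs one power of $\varepsilon$ for each cohort adopting in $(g,t]$. For $ATT(2,T)$ in a complete design, it turns $\varepsilon^T$ into $\varepsilon^2$.

## 4 Rate-optimal estimation and inference

### 4.1 The score

For $g\le s\le t$, a *cohort contrast* is a vector $c^s(x)\in\mathbb R^{\mathcal G}$ supported on $\{g\}\cup\{h>s\}$, with $c^s_g=1$. A *period contrast* is a vector $d^s(x)\in\mathbb R^T$ with $d^s_r=1$ for $s\le r\le t$ and $d^s_r=0$ for $r>t$. They have $K_s$ and $s-1$ free entries, respectively. Set $d^{t+1}=0$, and define

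$$
\psi=\sum_{s=g}^tc^s_G(X)\,\big(d^s(X)-d^{s+1}(X)\big)'Z. \tag{4.1}
$$

**Lemma 4.1.** *Under Assumption DiD, for any fixed bounded contrasts,*

$$
\mathbb E[\psi-\theta G_g]=\sum_{s=g}^t\mathbb E\Big[\big(c^s(X)'p(X)\big)\,\big(d^s(X)-d^{s+1}(X)\big)'m(X)\Big].
$$

It therefore suffices to make $c^{s\prime}p$ and $d^{s\prime}m$ small, one contrast at a time.

Under P(U), take $c^s_\infty=-\hat p_g/\hat p_\infty$. Under M(U), take $d^s_1=-\sum_{r=s}^t\hat m_r$. In each case set the other free entries to zero. If both choices are made, $\psi$ is the usual doubly robust score.

### 4.2 Calibrating the contrasts

Under version (I), we learn each contrast from a training sample. Each contrast is associated with a vector $V=(V_0,\dots,V_k)'$ and a selection indicator $S$.

| Contrast | $V$ | $S$ | $k$ | Estimated index |
|---|---|---|---|---|
| $c^s$ | $(G_g,(G_h)_{h>s})$ | $1$ | $K_s$ | $\hat u$ |
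| $d^s$ | $(\sum_{r=s}^tZ_r,\ (Z_r)_{r<s})$ | $G_\infty$ | $s-1$ | $\hat w$ |

Let $\eta_k=(\log n/n)^{1/(2k+1)}$ and $\nu_k=\eta_k^k$. Fix a constant $A$.

1. Divide each dyadic interval $B\subseteq[0,1]$ of length $|B|\ge\eta_k$ into $k$ equal bins. Let $\hat V_B$ be the $(k+1)\times k$ matrix whose $l$th column is the mean of $V$ over training units with $S=1$ and estimated index in bin $l$.
2. Define the convex set
$$\Gamma_B=\{\gamma\in\mathbb R^{k+1}:\ \gamma_0=1,\ |\gamma|\le A,\ |\gamma'\hat V_B|\le A|B|^k\}.$$
3. Given $x$, intersect the sets $\Gamma_B$ over the intervals containing its estimated index, from the longest downward, for as long as the intersection is nonempty. Let $\hat\gamma(x)$ be the element of smallest norm in the last nonempty intersection.

If any bin or $\Gamma_{[0,1]}$ is empty, set $\hat\gamma=(1,0,\dots,0)'$. The free entries of the contrast are $\hat\gamma_1(x),\dots,\hat\gamma_k(x)$.

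Split the sample into two halves. Compute each unit's score $\psi_i$ with contrasts trained on the other half, and set

$$
\hat\theta=\frac{\sum_i\psi_i}{\sum_iG_{g,i}},\qquad
\hat\sigma^2=\frac{n^{-1}\sum_i(\psi_i-\hat\theta G_{g,i})^2}{(n^{-1}\sum_iG_{g,i})^2}.
$$

We truncate $\hat\theta$ to $[-5L,5L]$, and set it to zero if cohort $g$ is empty.

**Theorem 4.1.** *There is a constant $A_0$, depending only on $L$ and $T$, such that for each fixed $A\ge A_0$,*

$$
\sup_{P\in\mathcal P_n}\big(\mathbb E_P(\hat\theta-\theta)^2\big)^{1/2}\le C\,(n^{-1/2}+\mathcal B_n),
$$

*where*

$$
\mathcal B_n=\sum_{s=g}^t\big(e_p(K_s)+\nu_{K_s}\big)\big(e_m(s-1)+\nu_{s-1}\big).
$$

*If the errors are comparable, then $\mathcal B_n\le C\sum_se_p(K_s)e_m(s-1)+o(n^{-1/2})$.*

**Theorem 4.2.** *Let $A\ge A_0$, $\varepsilon_p,\varepsilon_m\to0$, and $\sqrt n\,\mathcal B_n\to0$. Along any sequence of laws in $\mathcal P_n$ with $\mathrm{Cov}((Z_2,\dots,Z_T)'\mid G=g,X)\succeq I/L$,*

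$$
\sqrt n\,(\hat\theta-\theta)/\hat\sigma\ \overset{d}{\to}\ N(0,1).
$$

In a complete design with exact index models, the usual normal interval is thus uniformly valid once $\varepsilon_p=\varepsilon_m=o(n^{-1/(2T)})$.

## 5 Analytic illustration

Let $T=3$ and $\mathcal G=\{2,3,\infty\}$. Suppose that an untreated unit stays untreated for one more period with probability $z=z(X)$, so that

$$p=(1-z,\ z(1-z),\ z^2).$$

To obtain closed forms, we treat the links as known.

For $ATT(2,2)$, the estimators of CSX put weight $\lambda(X)$ on the comparison with the never-treated and weight $1-\lambda(X)$ on the comparison with cohort 3. Given first stages $\hat z$ and $\hat m_2$, the bias of the score is

$$
\mathbb E\Big[\Big(1-\frac z{\hat z}\Big)\Big(1-(\hat z-\lambda)\frac z{\hat z}\Big)(m_2-\hat m_2)\Big]. \tag{5.1}
$$

At $z=\hat z$, the middle factor equals $1-\hat z+\lambda$. The efficient weights in this design are inverse-variance weights, so $\lambda\in(0,1)$. The efficient estimator therefore has worst-case bias of order $\varepsilon_p\varepsilon_m$, whatever the covariance structure.

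The negative weight $\lambda=\hat z-1$ instead turns (5.1) into

$$\mathbb E\big[(1-z/\hat z)^2(m_2-\hat m_2)\big].$$

This choice is the contrast $c^2=(1,\ 1-2/\hat z,\ (1-1/\hat z)^2)$. Its cost is a constant factor in variance. With homoskedastic outcomes and constant effects, it multiplies the conditional variance of the efficient score by $1+1/z$.

Now consider $ATT(2,3)$, and let $m=(1,w,w^2)$. With $c^3=(1,\ 0,\ -(1-\hat z)/\hat z^2)$, the score (4.1) is

$$
c^2_G\,(1+2\hat w)(Z_2-\hat w)+c^3_G\,(Z_3-2\hat wZ_2+\hat w^2).
$$

Its conditional bias is

$$
(1+2\hat w)\Big(1-\frac z{\hat z}\Big)^2(w-\hat w)+\Big(1-\frac z{\hat z}\Big)\Big(1+(1-\hat z)\frac z{\hat z}\Big)(w-\hat w)^2 .
$$

Both terms are of third order, although only one cohort is untreated in period 3. Cohort 3 enters through $c^2$. By Theorem 3.2, third order is impossible without its outcomes.

## 6 Conclusion

Under index restrictions, the overidentifying restrictions of a staggered design can remove first-stage bias. With equal first-stage errors, each later cohort and each pre-treatment period contributes one power of the error, and no estimator does better. When the product of the errors is negligible, the efficiency results of CSX apply. Otherwise, their efficient weights can have a suboptimal rate.

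Our results concern rates with $T$ fixed. We have not optimized the asymptotic variance or studied finite-sample performance. The constants grow with $T$ and with the inverses of the Wronskians, so a lower order than the maximum may be preferable in moderate samples.

## Appendix A: Very unequal first-stage errors

The terms $\nu_k$ in Theorem 4.1 can matter when one first stage is far more accurate than the other. They can be removed if the errors have known uniform bounds.

**Theorem A.1.** *Replace $\|\cdot\|_T$ by $\|\cdot\|_\infty$ in Assumptions P and M, and let the estimator use the four error bounds. Then $\mathcal R_n\le Cr_n$ without comparability. Hence, under the conditions of Theorem 3.1(a), $\mathcal R_n\asymp r_n$ for every configuration of the errors.*

## Appendix B: Extension: Several indices

Suppose that an index in version (I) has $R$ components. Its estimate then has a density between $1/L$ and $L$ on $[0,1]^R$, and its link is defined on $[-1,2]^R$. Let

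$$j(k)=\max\Big\{j:\tbinom{j-1+R}{R}\le k\Big\}.$$

Replace the Wronskian conditions as follows.

- In Assumption P or M, consider the matrix whose rows are the $k$ listed functions and whose columns are their partial derivatives of order below $j(k)$. Require it to have full column rank, with smallest singular value at least $1/L$.
- In Assumption ND, require the partial derivatives of order at most $j(k)$ of the $k+1$ listed functions to form a matrix of rank $k+1$ almost everywhere.

**Theorem B.1.** *Theorem 3.1(a) and the risk bound of Theorem 4.1 then hold with*

$$e(k)=\varepsilon^{j(k)}+\rho,\qquad \nu_k=(\log n/n)^{j(k)/(2j(k)+R)}$$

*for that nuisance function. The estimator uses cubes in place of intervals.*

The two bounds match whenever $e(k)\ge\nu_k$ for all the contrasts used. With two adoption indices, for example, three comparison cohorts give the factor $\varepsilon_p^2$, and six give $\varepsilon_p^3$.

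## Appendix C: Proofs

**Notation:** Constants $c$ and $C$, including those in $O(\cdot)$, depend only on $L$, $T$ and $A$. In lower bounds they may also depend on the links of $P_0$. We use repeatedly that $K_s+s-1\le T$, so that every contrast has $1\le k\le T-1$.

**Proof of Lemma 4.1.** The vector $d^s-d^{s+1}$ is supported on $r\le s$. Hence, by (2.1), for each cohort $h>s$,

$$\mathbb E[(d^s-d^{s+1})'Z\mid G=h,X]=(d^s-d^{s+1})'m.$$

The only other cohort in the support of $c^s$ is $g$, and $c^s_g=1$. Writing $\tau=\mathbb E[Z\mid G=g,X]-m$, we obtain

$$
\mathbb E[\psi\mid X]=\sum_s(c^{s\prime}p)\,(d^s-d^{s+1})'m+p_g\sum_s(d^s-d^{s+1})'\tau .
$$

The last sum telescopes to $d^{g\prime}\tau$. This equals $\sum_{r=g}^t\tau_r$, because $\tau_r=0$ for $r<g$. By (2.2), the last term has mean $\pi_g\theta$. ∎

### C.1 Upper bounds

Fix one calibration problem from Section 4.2. Write $u,\hat u,\varepsilon,\rho$ for its index, estimated index and error bounds, and let $\delta=u-\hat u$. Let $\mu(x)=\mathbb E[V\mid S=1,X=x]$. Let $\Phi=(\Phi_0,\dots,\Phi_k)'$ be the corresponding link, namely $(F_g,(F_h)_{h>s})$ or $(\sum_{r=s}^tM_r,(M_r)_{r<s})$. Then

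$$|\mu-\Phi(u)|\le C\rho,\qquad \mathbb P(S=1\mid X)\ge1/L.$$

Let $J(v)$ be the $(k+1)\times k$ matrix with columns $\Phi^{(j)}(v)/j!$ for $0\le j<k$. By the Wronskian condition, its lower $k\times k$ block has a bounded inverse on $[0,1]$. There is therefore a unique $\gamma^*(v)$ with $\gamma^*_0=1$ and $\gamma^*(v)'J(v)=0$, and it is bounded.

**Lemma C.1.** *Let $A\ge A_0$. There is a nonrandom function $\Lambda$, with $0\le\Lambda\le4$ and $\|\Lambda\|_T\le C\varepsilon$, such that with probability at least $1-C/n$, for almost every $x$,*

$$
|\hat\gamma(x)'\mu(x)|\le C\big(\Lambda(x)^k+\rho+\nu_k\big),\qquad
|\hat\gamma(x)-\gamma^*(\hat u(x))|\le C\big(\Lambda(x)+\rho^{1/k}+\eta_k\big).
$$

**Proof.** *Step 1: sampling error.* Let $\bar V_B$ be the population version of $\hat V_B$. A unit has $S=1$ and falls in a given bin of $B$ with probability at least $c|B|$. There are $O(n)$ bins in all. Apply Chernoff's inequality to the bin counts and Hoeffding's inequality to the bin means. With probability at least $1-C/n$, no bin is empty and

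$$
|\hat V_B-\bar V_B|\le C\sqrt{\frac{\log n}{n|B|}}\le C|B|^k\qquad\text{for all dyadic } B \text{ with } |B|\ge\eta_k. \tag{C.1}
$$

We work on this event.

*Step 2: good intervals.* Let $\sigma_B=\mathbb E[|\delta(X)|^k\mid\hat u(X)\in B]^{1/k}$. Call an interval $B$ of length $b$ *good* if $\sigma_B\le\kappa b$ and $\rho\le b^k$. The constant $\kappa\le1$ is chosen below.

Fix a good $B$ and any $v\in B$. Put $z=(u(X)-v)/b$ and $\hat z=(\hat u(X)-v)/b$. Let $\mathbb E_l$ denote expectation given $S=1$ and $\hat u(X)$ in bin $l$. This event has probability at least $c\,\mathbb P(\hat u(X)\in B)$. On it $|\hat z|\le1$, and $\mathbb E_l|z-\hat z|^k\le C\kappa^k$. Taylor's theorem gives

$$
\bar V_B=J(v)\,D\,H+O(b^k),\qquad D=\mathrm{diag}(1,b,\dots,b^{k-1}),\qquad H_{jl}=\mathbb E_l[z^j], \tag{C.2}
$$

where $0\le j<k$ and $1\le l\le k$.

Let $H^0_{jl}=\mathbb E_l[\hat z^j]$. Then $H^0$ is bounded and $H=H^0+O(\kappa)$. By multilinearity of the determinant,

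$$
\det H^0=\mathbb E\prod_{l<l'}(\hat z_{l'}-\hat z_l),
$$

where the $\hat z_l$ are independent draws from the $k$ bins. Every factor is nonnegative. By the density and overlap bounds, each draw lies in the middle third of its bin with probability at least $c$. Hence $\det H^0\ge c$. We fix $\kappa$, depending only on $L$ and $T$, small enough that $|H^{-1}|\le C$.

By (C.1) and (C.2), $|\gamma^*(v)'\hat V_B|\le Cb^k$ when $b\ge\eta_k$. None of the constants so far depends on $A$. We can therefore choose $A_0$ so that

$$\gamma^*(v)\in\Gamma_B\quad\text{for every good } B\ni v \text{ with } |B|\ge\eta_k. \tag{C.3}$$

*Step 3: the selected contrast.* Fix $x$ and let $v=\hat u(x)$. Define

$$\sigma^*(x)=\sup_{B\ni v}\sigma_B,\qquad b_0=\max\{\sigma^*(x)/\kappa,\ \rho^{1/k},\ \eta_k\},\qquad \Lambda=\sigma^*+|\delta|,$$

where the supremum is over dyadic intervals. If $b_0>1$, both claims hold because their left sides are bounded.

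Otherwise, let $B\ni v$ be the dyadic interval of length $b\in[b_0,2b_0)$. It and all its dyadic ancestors are good. By (C.3), the intersection defining $\hat\gamma(x)$ stays nonempty at least down to $B$. Hence $\hat\gamma(x)\in\Gamma_B$. Combining this with (C.1), (C.2) and $|H^{-1}|\le C$ gives $\hat\gamma(x)'J(v)D=O(b^k)$. That is,

$$
|\hat\gamma(x)'\Phi^{(j)}(v)|\le Cb^{k-j},\qquad0\le j<k. \tag{C.4}
$$

Expanding $\Phi(u(x))$ around $v$ now yields

$$
|\hat\gamma(x)'\mu(x)|\le C\sum_{j=0}^kb^{k-j}|\delta(x)|^j+C\rho\le C\big(b^k+|\delta(x)|^k\big),
$$

which is the first claim. Also, (C.4) gives $(\hat\gamma(x)-\gamma^*(v))'J(v)=O(b)$. The first entry of this difference is zero, and the lower block of $J(v)$ has a bounded inverse. The second claim follows.

*Step 4: the size of $\Lambda$.* Since $|\delta|\le2$, we have $\Lambda\le4$. The function $(\sigma^*)^k$ is the maximal function of a martingale of conditional expectations of $|\delta|^k$. Doob's inequality with exponent $T/k>1$ gives $\|\sigma^*\|_T\le C\|\delta\|_T$. ∎

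**Proof of Theorem 4.1.** Condition on one half of the sample, and suppose that the events of Lemma C.1 hold for all contrasts. Let $\Lambda_p$ and $\Lambda_m$ be the maxima of the functions $\Lambda$ over the cohort and period contrasts, respectively. Since $\Lambda_m$ is bounded and $\nu_k$ decreases in $k$,

$$
|c^{s\prime}p|\le C(\Lambda_p^{K_s}+\rho_p+\nu_{K_s}),\qquad
|(d^s-d^{s+1})'m|\le C(\Lambda_m^{s-1}+\rho_m+\nu_{s-1}).
$$

Under version (U), the respective bounds are $C|p-\hat p|$ and $C|m-\hat m|$. Apply Hölder's inequality with exponents $T/K_s$ and $T/(s-1)$, whose reciprocals sum to at most one. By Lemma 4.1, the conditional mean of $\psi-\theta G_g$ is at most $C\mathcal B_n$ in absolute value.

The score is always bounded, and the exceptional event has probability $O(1/n)$. The average of $\psi_i-\theta G_{g,i}$ over the other half therefore has second moment at most $C(n^{-1}+\mathcal B_n^2)$. The sample share of cohort $g$ exceeds $1/(2L)$ except with exponentially small probability. Since $|\theta|\le4L$ and $\hat\theta$ is truncated, the risk bound follows.

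Now let the errors be comparable. First, $\nu_k\nu_l\le(\log n/n)^{2/3}=o(n^{-1/2})$. Next consider $\nu_ke_m(l)$. If $\varepsilon_p\ge\eta_k$, then $\nu_k\le e_p(k)$. Otherwise $e_m(l)\le2\varepsilon_m\le2L\eta_k^{2/3}$, so

$$\nu_ke_m(l)\le2L(\log n/n)^{(k+2/3)/(2k+1)}=o(n^{-1/2}).$$

The term $e_p(k)\nu_l$ is symmetric. ∎

**Proof of Theorem 4.2.** Let $\psi^*$ be the score (4.1) with each $\hat\gamma$ replaced by its counterpart $\gamma^*$ from Lemma C.1. It is a bounded, nonrandom function of one observation. The second claim of that lemma gives $\mathbb E(\psi-\psi^*)^2\to0$. Apply Chebyshev's inequality on each half, conditionally on the other, and use $\sqrt n\mathcal B_n\to0$. This gives

$$
\frac1{\sqrt n}\sum_i(\psi_i-\theta G_{g,i})=\frac1{\sqrt n}\sum_i\big(\psi_i^*-\theta G_{g,i}-\mathbb E[\psi^*-\theta G_g]\big)+o_p(1).
$$

On $G=g$, the score is $d^{g\prime}Z$ with $d^g_t=1$. Hence $\mathrm{Var}(\psi^*-\theta G_g)\ge L^{-2}$, and Lindeberg's theorem applies. The same approximations show that $\mathbb E[\psi^*-\theta G_g]\to0$ and that $\hat\sigma^2-\mathrm{Var}(\psi^*-\theta G_g)/\pi_g^2\to0$ in probability. The truncation is inactive with probability tending to one, and Slutsky's lemma completes the proof. ∎

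### C.2 Lower bounds

Write $p^0$ and $m^0$ for the nuisance functions of $P_0$. Throughout this subsection, the error bounds are below a small constant.

**Lemma C.2.** *Fix $s\in\{g,\dots,t\}$. There are finite sets $\Xi,\Xi'$ of bounded size, functions $p(x,\xi)$ and $m(x,\zeta)$, and weights $\alpha(x,\xi),\beta(x,\zeta)\in[-1,1]$, indexed by $\xi\in\Xi$ and $\zeta\in\Xi'$, with the following properties.*

*(i) Any measurable selections $p(x,\xi(x))$ and $m(x,\zeta(x))$ satisfy Assumptions P and M, with the links of $P_0$ and with errors bounded in the supremum norm. They are uniformly within $C\varepsilon_p$ of $p^0$ and $C\varepsilon_m$ of $m^0$.*

*(ii) $\sum_\xi\alpha\,p_h=0$ for $h>s$, and $\sum_\zeta\beta\,m_r=0$ for $r<s$.*

*(iii) There are sets $\mathcal X_p,\mathcal X_m$, each of probability at least $2/3$, and numbers $a_p\ge c\,e_p(K_s)$ and $a_m\ge c\,e_m(s-1)$, such that*

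$$\sum_\xi\alpha\,p_g=a_p1\{x\in\mathcal X_p\},\qquad \sum_\zeta\beta\sum_{r=s}^tm_r=a_m1\{x\in\mathcal X_m\}.$$

**Proof.** Under version (I), it suffices to obtain each of the two terms in $\varepsilon^k+\rho$ separately and then use the larger.

*The term $\varepsilon^k$.* Use the notation of Section C.1. Let $v=\hat u(x)$ and $a=\varepsilon/k$. For $\xi\in\{0,\dots,k\}$, evaluate the link at the index $v+\xi a$. This gives (i).

Let $\nabla$ be the forward difference with step $a$. Let $Q(v)$ be the square matrix with columns $a^{-j}\nabla^j\Phi(v)$ for $0\le j\le k$. It differs from the Wronskian matrix of $\Phi$ by $O(\varepsilon)$. By Assumption ND and the density bound, $|\mathrm{Wr}(\Phi)(\hat u(x))|\ge c$ on a set of probability at least $2/3$. On that set, $y=Q(v)^{-1}(1,0,\dots,0)'$ is bounded. Define the weights there by requiring, for all functions $f$,

$$
\sum_\xi\alpha(x,\xi)f(v+\xi a)=c_1\sum_{j=0}^ky_j\,a^{k-j}\,\nabla^jf(v).
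$$

Set them to zero elsewhere. For a small constant $c_1$, they lie in $[-1,1]$. Taking $f=\Phi$ gives $c_1a^k(1,0,\dots,0)'$, which is (ii) and (iii).

*The term $\rho$.* Use the labels $\{0,1\}$, with label 0 giving $p^0$ or $m^0$. Let $\iota_g$ and $\iota_t$ be unit vectors. Take

$$p(x,1)=(1-\rho_p/2)\,p^0(x)+(\rho_p/2)\,\iota_g,\qquad \alpha=(-(1-\rho_p/2),\ 1),$$

$$m(x,1)=m^0(x)+\rho_m\iota_t,\qquad \beta=(-1,\ 1).$$

Then (i)–(iii) hold with $a_p=\rho_p/2$ and $a_m=\rho_m$. Under version (U), use this second construction with $\varepsilon$ in place of $\rho$. ∎

**Proof of Theorem 3.1.** Part (b) follows from Theorem 4.1. For part (a), it suffices to bound $\mathcal R_n$ below by a multiple of each term of $r_n$. Fix $s$, and keep the law of $X$ as under $P_0$.

*Step 1: conditional laws.* Let $\tilde Z=(Z_2,\dots,Z_T)'$. Let $\mu^0_h(x)$ and $\Sigma_h(x)$ be its mean and covariance given $G=h$ and $X=x$ under $P_0$. Given $x$ and a label $(\xi,\zeta)$, draw $G$ from $p(x,\xi)$. Given $G=h$, draw the outcomes from the law whose density relative to $P_0(\cdot\mid G=h,X=x)$ is

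$$
1+\Delta_h'\Sigma_h(x)^{-1}(\tilde Z-\mu^0_h(x)),\qquad\Delta_{h,r}=1\{r<h\}\big(m_r(x,\zeta)-m^0_r(x)\big). \tag{C.5}
$$

For small errors this density is positive, and $p_h(x,\xi)\ge1/L$. The mean of $Z_r$ becomes $m_r(x,\zeta)$ for $r<h$, and it is unchanged for $r\ge h$. Because $m_1=1$, the joint density of $(G,Y)$ at $(h,y)$ has the form

$$
\sum_{r<h}p_h(x,\xi)\,m_r(x,\zeta)\,\varphi_{h,r}(x,y), \tag{C.6}
$$

where the $\varphi_{h,r}$ do not depend on the label.

*Step 2: two label distributions.* Define

$$
Q^\pm_x(\xi,\zeta)=\frac{1\pm\alpha(x,\xi)\beta(x,\zeta)}{|\Xi||\Xi'|}.
$$

These are probability distributions, because (ii) with $r=1<s$ gives $\sum_\zeta\beta=0$. For all $h$ and $r$,

$$
(\mathbb E_{Q_x^+}-\mathbb E_{Q_x^-})[p_hm_r]=\frac2{|\Xi||\Xi'|}\Big(\sum_\xi\alpha p_h\Big)\Big(\sum_\zeta\beta m_r\Big). \tag{C.7}
$$

If $r<h$, then $r<s$ or $h>s$, so (C.7) vanishes by (ii). The density (C.6) therefore has the same average under $Q_x^+$ and $Q_x^-$.

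*Step 3: two priors.* Partition $\mathcal X$ into $N$ cells of probability $1/N$. Draw an independent uniform variable for each cell. Assign to each $x$ the label obtained by applying the quantile function of $Q^\pm_x$, for a fixed ordering of the labels, to the variable of its cell. By (i) and Step 1, this defines two priors $\Pi^\pm$ on $\mathcal P_n$.

If $X_1,\dots,X_n$ lie in distinct cells, their labels are independent with laws $Q^\pm_{X_i}$. By Step 2, the data then have the same conditional law under both priors. The two mixture laws of the sample are thus within $n^2/N$ in total variation.

*Step 4: separation.* For each of these laws, $\theta$ is the ratio

$$
\frac{\int p_g\sum_{r=g}^t(\mu^0_{g,r}-m_r)\,dP_X}{\int p_g\,dP_X}.
$$

Under either prior, each integral is a sum of $N$ independent terms of size $O(1/N)$, so its variance is $O(1/N)$. By (C.7) with $r=1$, the denominator and the terms involving $\mu^0_g$ have the same means under both priors. So do the terms $p_gm_r$ with $r<s$. By (C.7) and (iii), the means of the numerators differ in absolute value by

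$$
\frac{2a_pa_m}{|\Xi||\Xi'|}\,P_X(\mathcal X_p\cap\mathcal X_m)\ge c\,e_p(K_s)e_m(s-1).
$$

Let $N\to\infty$ with $n$ fixed. Under the two priors, $\theta$ concentrates at two values separated by at least $c\,e_p(K_s)e_m(s-1)$, while the total variation distance tends to zero. Under one of the priors, any estimator therefore misses $\theta$ by a third of this separation with probability at least $1/2-o(1)$. This gives the required bound.

*Step 5: the term $n^{-1/2}$.* Apply the tilt in (C.5) to $P_0$, but shift only the mean of $Z_t$ in cohort $g$, by $cn^{-1/2}$. This leaves $p$ and $m$ unchanged and moves $\theta$ by $cn^{-1/2}$. The $\chi^2$ divergence per observation is $O(c^2/n)$, so the two-point bound applies. ∎

**Proof of Corollary 3.1.** (a) Since $K_{s+1}\ge K_s-1$, the exponent $K_s+s-1$ is nondecreasing in $s$. The term $s=g$ therefore dominates.

(b) The upper bound follows from (a), the same monotonicity, and root-$n$ estimation of the cohort shares. For the lower bound, apply the preceding proof to the earliest cohort $g$, with $s=g$ and $t=g+e$. Every other cohort has $h>s$. By (ii), its share and its $ATT$ have the same limits under both priors. The separation in $ATT(g,g+e)$ thus carries over to $ES(e)$, as does Step 5.

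(c) In a complete design, $K_s+s-1=T$. For $q\ge T$, the result follows from Theorem 3.1, whose lower bound uses uniformly bounded errors. For $q<T$, we have $\|\delta\|_T^T\le2^{T-q}\varepsilon^q$, which gives the upper bound.

For the lower bound when $q<T$, use the construction above with both error bounds equal to a small constant. Apply it only on a subset of $\mathcal X_p\cap\mathcal X_m$ of probability $\varepsilon^q$, and keep $P_0$ elsewhere. The $L^q$ errors are at most $\varepsilon$, and the separation in Step 4 is at least $c\varepsilon^q$. ∎

**Proof of Theorem 3.2.** The score $c^t_Gd^{g\prime}Z$ and the calibration of its contrasts use only the permitted data. As in Lemma 4.1, its bias is $\mathbb E[(c^{t\prime}p)(d^{g\prime}m)]$. The proof of Theorem 4.1 then gives the upper bound.

For the lower bound, take $(p,\alpha)$ from Lemma C.2 with $s=t$, and $(m,\beta)$ with $s=g$. The density of the permitted data involves only the products $p_hm_r$ with $h>t$, or with $h=g$ and $r<g$, or with $r=1$. Expression (C.7) vanishes for all of these. Steps 3–5 of the proof of Theorem 3.1 apply, with separation $c\,e_p(K_t)e_m(g-1)$. ∎

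### C.3 Extensions

**Proof of Theorem A.1.** Split the sample into three parts. Use them for the cohort contrasts, the period contrasts, and the average of the score, respectively. For each calibration problem, let

$$b_0=\max\{\varepsilon/\kappa,\ \rho^{1/k},\ n^{-1/(2k)}\}.$$

If $b_0$ exceeds a small constant, use the default contrast $(1,0,\dots,0)'$. Otherwise, use only the dyadic intervals of length $b\in[b_0,2b_0)$, all of which are good. On each, solve $\gamma'\hat V_B=0$ with $\gamma_0=1$. Use the default if there is no unique solution of norm at most $A$, where $A$ is a large constant.

We claim that $\hat\gamma'\mu=U+W$, where

$$
|U|\le Cb_0^k,\qquad \mathbb E\Big(\int W\phi\,dP_X\Big)^2\le C/n\quad\text{for every fixed } \phi \text{ with } |\phi|\le1. \tag{C.8}
$$

This is trivial when $b_0$ exceeds a constant, so let $b$ be small. Apply (C.2) with $v$ the left endpoint of $B$. For $\hat u(x)\in B$, it gives

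$$\mu(x)=\bar V_B\lambda(x)+O(b^k),\qquad \bar V_BH^{-1}D^{-1}=J(v)+O(b).$$

Here $\lambda(x)=H^{-1}(1,z,\dots,z^{k-1})'$, with $z=(u(x)-v)/b$, is bounded.

Let $E_B=\hat V_B-\bar V_B$. Since $nb^{2k-1}\ge n^{1/(2k)}$, the inequalities of Chernoff and Hoeffding give an event of probability $1-O(1/n)$ on which every bin has at least $cnb$ units and every $|E_B|\le cb^{k-1}$. On that event, $\hat V_BH^{-1}D^{-1}$ is close to $J(v)$. The default is therefore not used, and

$$\hat\gamma_B=\bar\gamma_B+O(|E_B|b^{1-k}),$$

where $\bar\gamma_B$ is the bounded solution for $\bar V_B$. Since $\hat\gamma_B'\bar V_B=-\hat\gamma_B'E_B$,

$$
\hat\gamma_B'\mu(x)=-\bar\gamma_B'E_B\lambda(x)+O(|E_B|^2b^{1-k})+O(b^k).
$$

Let $U$ be the last term and $W$ the sum of the first two. Off the event, set $U=0$ and $W=\hat\gamma'\mu$, which contributes $O(1/n)$ to (C.8).

Condition on the selection indicators and bin memberships, with all bins large. The $E_B$ are then independent and centered, with $\mathbb E|E_B|^4\le C(nb)^{-2}$. Each interval has probability $O(b)$. After integration against $\phi$, the linear term has variance at most $C\sum_Bb^2/(nb)=C/n$. By Minkowski's inequality, the quadratic term has root mean square at most $C/(nb^k)\le Cn^{-1/2}$. This proves (C.8). Under version (U), take $W=0$, with $|U|\le C\varepsilon$.

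Each term in Lemma 4.1 is now a difference of integrals of the form

$$\int(U+W)(\tilde U+\tilde W)=\int U\tilde U+\int W(\tilde U+\tilde W)+\int U\tilde W,$$

where the two factors come from independent parts of the sample. By conditioning and (C.8), the last two integrals have root mean square $O(n^{-1/2})$. Since $b_0^k\le C(e(k)+n^{-1/2})$, the first is $O(r_n)$. The rest is as in Theorem 4.1. ∎

**Proof of Theorem B.1.** Write $j=j(k)$, and let constants depend on $R$. Note that $j(k)\le k$ and that $j(k)$ is nondecreasing.

For the upper bound, use dyadic cubes of side $b\ge(\log n/n)^{1/(2j+R)}$ and the tolerance $Ab^j$. Fix $\binom{j-1+R}{R}$ interior points of the unit cube at which interpolation by polynomials of degree below $j$ is unique. The bins are subcubes of side $\kappa'b$ centered at the rescaled points.

For a small constant $\kappa'$, the matrix $H^0$ of mixed moments is close to a translated interpolation matrix, so it has a bounded inverse. Let $\gamma^*(v)$ be the solution of smallest norm to $\gamma'J(v)=0$ with $\gamma_0=1$. It is bounded by the singular value condition. Steps 1–4 of Lemma C.1 then give its first claim, with the power $j$ in place of $k$. The proof of the risk bound in Theorem 4.1 is unchanged.

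For the lower bound, use in Lemma C.2 the labels $\xi\in\{0,1,\dots\}^R$ with $\sum_i\xi_i\le j$, the step $a=\varepsilon/j$, and all mixed forward differences of order at most $j$. On a set of probability at least $2/3$, the matrix $Q(v)$ has full row rank, with smallest singular value at least $c$. Let $y$ be the solution of smallest norm to $Q(v)y=(1,0,\dots,0)'$. This gives (i)–(iii) with $\varepsilon^j$ in place of $\varepsilon^k$, and the proof of Theorem 3.1(a) is unchanged. ∎
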